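# Online Network Revenue Management with Short Periods: The Inventory Threshold of Thompson Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ferreira, Simchi-Levi and Wang proposed two Thompson sampling algorithms for pricing limited inventory, and observed that an online retailer is free to choose the length of a period. We ask what happens when periods are short, so that their number $T$ far exceeds the inventory scale $n$. Suppose there are $N$ products with independent $Beta(\alpha,\beta)$ priors, and let $n\to\infty$. If $N\alpha>1$, the algorithms are asymptotically optimal in every market exactly when $n\gg\log(T/n)$. If $N\alpha=1$, the condition is $n\gg\log\log(T/n)$. If $N\alpha<1$, no condition is needed. The uniform prior therefore always has a threshold, and changing one constant removes it. Far below the threshold, the algorithms can lose essentially all revenue. At the threshold, with a single stock, they converge to a deterministic markdown policy whose revenue we compute exactly.

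**Keywords:** revenue management, demand learning, Thompson sampling, scarce inventory, prior sensitivity

## 1 Introduction

### 1.1 Motivation and Setting

The algorithms TS-fixed and TS-update of Ferreira et al. (2015) sample purchase probabilities from Beta posteriors, solve a linear program (LP) with the samples, and draw a price from its solution. The authors suggest that each website visit can be treated as a period. Their simulations also suggest that the method is strongest when inventory is low. Their theory, however, takes inventory proportional to the number of periods, whereas a retailer may have fifty units and fifty thousand visitors.

We hold the market fixed and shorten the periods. The flat prior then overstates demand by a large factor. In an ordinary bandit such an error corrects itself, because an overrated arm is pulled at once. With an inventory constraint, the LP concludes that a tiny amount of time at the overrated price would clear the stock. It reserves inventory for that price but almost never offers it, so the error persists. We determine how much inventory the algorithms need in order to overcome this effect.

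### 1.2 Literature Review

Table 1 lists the inventory levels at which earlier guarantees are informative.

| Reference | Method | Inventory scale $n$ |
|---|---|---|
| Besbes and Zeevi (2012) | explore, then commit (continuous time) | $n\to\infty$ |
| Babaioff et al. (2015) | index policy, one product | $n\gg\log^2T$ |
| Agrawal and Devanur (2014); Badanidiyuru et al. (2018) | confidence bounds | above a power of $\log T$ |
| Ferreira et al. (2015) | TS-fixed, non-degenerate LP | proportional to $T$ |
| Ferreira et al. (2018) | TS-fixed and TS-update, Bayesian regret | $n\gg\sqrt T$ |
| This paper | TS-fixed and TS-update, every market | exact threshold |

Table 1: Inventory Requirements for Learning and Pricing

Babaioff et al. also give a policy whose regret does not depend on $T$, under a monotone hazard rate. That result and the first row show that our thresholds are caused by the algorithm and are not inherent in the problem.

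**Thompson Sampling.** Sensitivity to the prior has been studied by Honda and Takemura (2014), Liu and Li (2016), and Zhang and Combes (2021). There, a good action is neglected because its sample is too rarely high. Here it is neglected because its sample is too high.

Kuang and Wager (2024) study diffusion limits of unconstrained Thompson sampling, and find that an asymptotically flat prior performs well. The closest scaling to ours appears in *Poisson Limits of Bernoulli Bandits* (arXiv:2612.47167). Its Thompson sampling example rescales the prior together with the success probabilities, whereas we keep the prior fixed.

Our Lemma 4 adapts an idea of Agrawal and Goyal (2013), who charge bad periods to periods with favorable samples.

### 1.3 Overview of Main Contributions

Theorem 1 gives a necessary and sufficient condition for asymptotic optimality. It covers all networks, including those with degenerate LPs and correlated purchases. To our knowledge, the best published bound for these algorithms averages over the prior and requires $n\gg\sqrt T$. Our guarantee holds in each market, and with $\alpha=1/(2N)$ it allows $n$ to grow arbitrarily slowly.

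Theorem 2 shows that the algorithms collapse below the threshold. Theorem 3 gives their exact limit at the threshold for a single stock, and thereby measures the value of inventory updating. These three results are first-order: we do not give a rate for the $o(n)$ terms.

Sections 2 and 3 present the model and the algorithms. Section 4 states the theorems, and Section 5 evaluates them on examples.

## 2 Dynamic Pricing Model

### 2.1 Formulation

There are $N$ products and $M$ resources. A unit of product $i$ uses $a_{ij}\ge0$ units of resource $j$, and every product uses some resource. Let $A$ be the $M\times N$ matrix with entries $A_{ji}=a_{ij}$. The retailer has $K$ distinct price vectors $p_k\in(0,\infty)^N$, also called arms. A *market* consists of these data, demand rates $\mu_k\in[0,\infty)^N$ that are not all zero, and inventory rates $\gamma\in(0,\infty)^M$. The retailer does not know $\mu$.

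The season has length $n$ and is cut into $T$ periods of length
$$h=n/T.$$
The initial inventory of resource $j$ is $I_j=\gamma_jn$. When $p_k$ is offered, demand for product $i$ is Bernoulli with mean $h\mu_{ik}$. The demand vectors at each arm are i.i.d. over time, with arbitrary dependence between products. Selling stops after period $T$, or earlier if a resource runs out or a request cannot be filled.

We write $|\cdot|$ for the $\ell_1$ norm.

### 2.2 Model Discussion

Ferreira et al. (2015) keep $h$ constant. We let $h\to0$, which represents either more frequent pricing decisions or a lower conversion rate.

Some results concern *single-stock markets*. Such a market has one resource with $I=n$ units, and each product uses one unit. Arm $k$ charges a common price for all products, which we also denote by $p_k$, with $p_1>\dots>p_K$. Its total demand rate is $q_k=|\mu_k|$. The usual single-product problem is the case $N=1$.

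## 3 Thompson Sampling Algorithm with Limited Inventory

Let $N_k(t)$ be the number of offers of arm $k$ in the first $t$ periods. Let $W_{ik}(t)$ be the resulting sales of product $i$, and let $I_j(t)$ be the remaining inventory. TS-fixed uses $c_j(t)=I_j/T$. TS-update uses $c_j(t)=I_j(t-1)/(T-t+1)$.

**Algorithm 1** (parameters $\alpha,\beta>0$). In period $t$:

1. *Sample Demand:* Draw independently $\theta_{ik}\sim Beta\big(W_{ik}(t-1)+\alpha,\ N_k(t-1)-W_{ik}(t-1)+\beta\big)$.
2. *Optimize:* Let $x$ be any optimal solution of
$$\max\Big\{\sum_k(p_k\cdot\theta_k)x_k:\ \sum_kA\theta_kx_k\le c(t),\ \sum_kx_k\le1,\ x\ge0\Big\}.$$
3. *Offer Price:* Choose arm $k$ with probability $\pi_k$. The *normalized rule* sets $\pi_k=x_k/\sum_lx_l$. The *shut-off rule* sets $\pi_k=x_k$ and offers nothing with the remaining probability.
4. *Update:* Record the sales and the remaining inventory.

The algorithms of Ferreira et al. (2015) have $\alpha=\beta=1$ and use the normalized rule. The shut-off rule is from Ferreira et al. (2018). Our theorems cover all four combinations of inventory rate and offer rule.

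### 3.1 Phantom Sales

In a single-stock market,
$$\text{either }\textstyle\sum_kx_k=1,\text{ or }x\text{ is supported on arm 1.}\tag{1}$$
Indeed, if time is slack, moving planned sales to the highest price improves the objective. Hence $\pi_k=x_k$ for $k\ge2$ under both rules. This already gives a finite-sample obstruction.

**Proposition 1.** *In a single-stock market with $N\alpha>1$, TS-fixed satisfies, for every $T$ and every $k\ge2$,*
$$E[N_k(T)]\le(\alpha+\beta)\big(e^{I/(N\alpha-1)}-1\big).$$

*Proof.* By (1), $\pi_k\le I/(T|\theta_k|)$. Condition on the history and put $b=N_k(t-1)+\alpha+\beta$. Sales make the posterior stochastically larger, so in bounding $E[1/|\theta_k|]$ we may assume there were none.

Let $X_i\sim Gamma(b)$ be independent of each other and of $\theta_k$. Then $\sum_i\theta_{ik}X_i\sim Gamma(N\alpha)$. Jensen's inequality in $X$ gives $E[1/|\theta_k|]\le b/(N\alpha-1)$. So $E[N_k+\alpha+\beta]$ grows by a factor of at most $1+I/(T(N\alpha-1))$ per period. □

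For example, take uniform priors, 11 products, 50 units and 50,000 visitors. Suppose the second price sells one unit per thousand visitors, so that its expected demand equals the stock. In expectation, TS-fixed offers that price fewer than 295 times and sells fewer than 0.3 units there.

We call the sales that the LP assigns to a barely tested arm *phantom sales*. Put $\kappa=N\alpha$ and
$$\ell=\begin{cases}0,&\kappa<1,\\ \log\log(1/h),&\kappa=1,\\ (\kappa-1)\log(1/h),&\kappa>1.\end{cases}$$
Roughly speaking, $\ell$ is the number of phantom sales that an arm absorbs before it is offered often enough to sell.

## 4 Theoretical Analysis

### 4.1 Benchmark and Linear Programming Relaxation

Let $R$ be the retailer's revenue, and define
$$F(\gamma)=\max\Big\{\sum_k(p_k\cdot\mu_k)x_k:\ \sum_kA\mu_kx_k\le\gamma,\ \sum_kx_k\le1,\ x\ge0\Big\}.$$
Every policy, even one that knows $\mu$, has $E[R]\le nF(\gamma)$ (Gallego and van Ryzin, 1997). We call an algorithm *asymptotically optimal* if $E[R]/(nF(\gamma))\to1$.

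### 4.2 Analysis of the Inventory Threshold

**Theorem 1.** *Fix $N,\alpha,\beta$, one of the four algorithms, and a sequence $(n,T)$ with $n\to\infty$ and $h\to0$. The algorithm is asymptotically optimal in every market with $N$ products if and only if $\ell/n\to0$.*

*Proof Sketch.* Appendix A contains the full proofs of all three theorems. Suppose an arm has been offered for total time $\tau\ll1$ without a sale. Its sampled demand rate is about $X/\tau$, where $X\sim Gamma(\kappa)$. If the LP wants to use the arm, it offers it at a rate of order $E[\min(1,\tau/X)]$. In the three cases, this rate has order $\tau^\kappa$, $\tau\log(1/\tau)$ and $\tau$.

Integrating the reciprocal rate upward from $\tau=h$ gives $\ell$. This is the integral in Osgood's (1898) test for whether a differential equation can leave zero.

In a network, the main difficulty is to show that an arm chosen with a huge sample is also chosen with a much smaller sample in the same direction. This follows from a dual argument that uses only the distinctness of the price vectors. □

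With the uniform prior, the threshold is therefore $\log\log(T/n)$ for one product and $(N-1)\log(T/n)$ for several. The Jeffreys prior $\alpha=\beta=1/2$ removes it for one product. The choice $\alpha=1/(2N)$ removes it in every network.

The next result allows the inventory to stay fixed.

**Theorem 2.** *Let $\kappa\ge1$, $n\ge1$, $h\to0$ and $n/\ell\to0$. The following hold for both TS-fixed and TS-update.*

*(a) Under the shut-off rule, $E[R]/n\to0$ in every market.*

*(b) Under the normalized rule, in every single-stock market, the expected revenue from prices other than $p_1$ is $o(n)$.*

### 4.3 The Limit at the Threshold

Consider a single-stock market, and put $p_{K+1}=0$ and $\bar q_1=0$. For $2\le k\le K+1$, let $\bar q_k=q_j$, where $j$ maximizes $(p_j-p_k)q_j$ over $j<k$. This is the sales rate of a monopolist with unit cost $p_k$. We call $k$ *regular* if all maximizers give the same $q_j$, and we count $k=1$ as regular.

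Let $k_0=1$ under the shut-off rule and $k_0=2$ under the normalized rule. Given $\omega>0$, start from $v(0)=1$ and $Y(0)=0$, and solve on $0\le s<1$
$$\dot v=-w,\qquad \dot Y=\gamma(s)-w,\qquad w(s)=\min\{\gamma(s),\bar q_{k(s)}\},\tag{2}$$
where $k(s)=\min\{k_0+\lfloor Y(s)/\omega\rfloor,\ K+1\}$. Here $\gamma(s)=1$ for TS-fixed, and $\gamma(s)=v(s)/(1-s)$ for TS-update. The variables $v$, $w$ and $Y$ represent inventory, the sales rate and cumulative phantom sales.

**Theorem 3.** *Consider a single-stock market with $q_1<1$. Let $n\to\infty$, $h\to0$ and $\ell/n\to\omega\in(0,\infty)$. If every index visited by $k(s)$ is regular, then*
$$\frac{E[R]}n\to\int_0^1F(w(s))\,ds.$$

Thus the algorithm acts as if it could sell any quantity at the highest untested price. It moves on to the next price after $\ell$ phantom sales. The rate $w(s)$ is nondecreasing and $F$ is concave, so the average selling price $F(w)/w$ is nonincreasing once sales begin. The limit is a markdown policy.

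## 5 Numerical Examples

We evaluate Theorem 3 under the normalized rule. The figures below are limits and do not come from simulation.

### 5.1 Only the Lowest Price Sells

Let $q_1=\dots=q_{K-1}=0$ and $q_K=1$. Nothing sells until $Y=(K-1)\omega$. Until then, $Y(s)=s$ for TS-fixed and $Y(s)=-\log(1-s)$ for TS-update. The limiting fractions of the benchmark are
$$\big(1-(K-1)\omega\big)^+\ \text{ for TS-fixed},\qquad e^{-(K-1)\omega}\ \text{ for TS-update}.\tag{3}$$
Under the shut-off rule, $K$ replaces $K-1$.

### 5.2 Single Product Example

Take the example in Section 5.1 of Ferreira et al. (2015) with their lower inventory level, and subdivide its periods. Then $p=(44.9,39.9,34.9,29.9)$ and $q=(0.4,1.2,2.4,3.2)$. We have $\bar q_2=0.4$, $\bar q_3=1.2$, $F(0.4)=17.96$ and $F(1)=40.40$.

TS-fixed loses a fraction of about $0.555\min(1,\omega/0.6)$. TS-update loses nothing when $\omega\le0.6\log(4/3)\approx0.17$. In that range it sells out, and $w$ stays in the interval $[0.4,1.2]$ on which $F$ is linear. At the end of this range TS-fixed loses 16%. In the regime of Theorem 2, both algorithms earn at most 44.5% of the benchmark.

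## 6 Conclusion

Under an inventory constraint, an optimistic prior can slow exploration. The total shape $N\alpha$ of the prior near zero determines whether the cost stays bounded as periods shrink. For the uniform prior it does not, and the cost grows with the numbers of products and prices. Taking $\alpha<1/N$ removes the threshold at no computational cost.

Two questions remain open. One is the rate of convergence above the threshold. The other is the analogue of Theorem 3 for general networks.

## A Proofs for Section 4

### A.1 Preliminaries

For arm $k$ in period $t$, define
$$m_k=N_k(t-1)+1,\qquad \tau_k=hm_k,\qquad G_k=m_k\theta_k,\qquad \vartheta_k=\theta_k/h=G_k/\tau_k,$$
$$z_k=|\vartheta_k|,\qquad u_k=\vartheta_k/z_k,\qquad y_k=x_kz_k.$$
Thus $z_k$ and $u_k$ are the size and direction of the sampled demand rate, and $y_k$ is the planned sales rate. We abbreviate $W_{ik}(t-1)$ to $W_{ik}$.

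Put $\gamma(t)=c(t)/h$. Let $f(\vartheta)$ be the value of the LP in Section 4.1 with $(\vartheta,\gamma(t))$ in place of $(\mu,\gamma)$. The algorithm's $x$ solves this LP. We write $E_t$ and $P_t$ for conditioning on the history before period $t$. Demands at each arm are read from an i.i.d. list drawn in advance.

Except in Section A.3, we assume that $n\to\infty$ and $h\to0$. Fix $\epsilon\in(0,1/2)$. The positive constants $c,C$ may depend on the market, the prior and $\epsilon$. All $o(1)$ terms are uniform over periods and histories.

Treat time as resource 0, with $\gamma_0=\gamma_0(t)=1$. The remaining amounts are $v_0(t)=h(T-t)$ and $v_j(t)=I_j(t)$. Define
$$S=\min\{t:\ v_j(t)\le\epsilon\gamma_jn\text{ for some }0\le j\le M\}.$$
For large $n$ and $t\le S$, no stock-out occurs, and
$$\epsilon\gamma\le\gamma(t)\le\gamma/\epsilon,\qquad \sum_ky_k\le C,\qquad f\le C,\qquad E_t[G_{ik}]\le C(W_{ik}+1)\le Cn.$$

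We call a sequence $D_t$ *negligible* if $T^{-1}E\sum_{t\le S}|D_t|\to0$. Each offer of arm $k$ increases $m_k$ by one. Hence, for any $\phi\ge0$,
$$E\sum_{t\le S}x_k\phi(m_k)\le E\sum_{t\le S}\pi_k\phi(m_k)\le\sum_{m\ge1}\phi(m).\tag{4}$$

Put $\underline\tau=\exp(-n^{1/2})$ and $Z=\exp(n^{1/4})$. An arm is *closed* if $\tau_k\le\underline\tau$, and *open* otherwise. The probability that a closed arm ever sells is at most $C\underline\tau$. By Fact B.1(c), a closed arm satisfies
$$P_t(z_k<Z)\le C(Z\underline\tau)^\kappa=o(1).\tag{5}$$
Finally, $\nu$ denotes the $Dirichlet(\alpha,\dots,\alpha)$ law on directions. It is a point mass when $N=1$.

**Lemma 1.** *For fixed $L\ge1$, both $\pi_k1\{\tau_k<L\}$ and $y_k1\{\underline\tau<\tau_k<L\}$ are negligible.*

*Proof.* By (4), the first sequence has average at most $L/n$. For the second, use
$$y_k\le n^{1/4}x_k/\tau_k+C\,1\{|G_k|>n^{1/4}\}.$$
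The first $L/h$ entries of the demand list contain at most $CL$ sales in expectation. Hence $E[|G_k|;\ \tau_k<L,\ t\le S]\le CL$. By (4) and Markov's inequality, the average is at most
$$n^{-3/4}\big(1+\log(L/\underline\tau)\big)+CLn^{-1/4}\to0.\qquad\square$$

The next lemma shows that, once an arm's sample is large, its planned sales depend essentially on the direction alone.

**Lemma 2.** *Fix $t\le S$ and an arm $k$. There are a set $U$ of directions and a function $y^\infty$ with values in $[0,C]$, determined by the history and the other arms' samples, such that:*

*(a) $|y_k-y^\infty(u_k)|\le CZ^{-1/2}$ whenever $u_k\in U$ and $z_k\ge Z$;*

*(b) $E_t[\nu(U^c)]=o(1)$.*

*In a single-stock market, $y^\infty$ is constant and $U$ is either empty or contains all directions.*

*Proof.* Let $\varphi(b)$ be the value of the sampled LP without arm $k$, with resource vector $b\ge0$. Introduce a dummy arm $0$ with $\vartheta_0=0$. By duality, $\varphi(b)$ is the minimum of $\lambda\cdot b+\lambda_0$ over the vertices of
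$$\{(\lambda,\lambda_0):\ \lambda\ge0,\quad (p_l-A^\top\lambda)\cdot\vartheta_l\le\lambda_0\ \text{ for }l\in\{0,\dots,K\}\setminus\{k\}\}.$$
There are at most $C$ vertices. Let $U$ consist of the directions $u$ with $|(p_k-A^\top\lambda)\cdot u|\ge Z^{-1/2}$ at every vertex. Let $y^\infty(u)$ be the least maximizer of
$$\psi(y)=y\,p_k\cdot u+\varphi(\gamma(t)-yAu)\qquad\text{over }y\ge0,\ yAu\le\gamma(t).$$
In a single-stock market neither definition depends on $u$, which proves the last assertion.

(a) Take $u=u_k\in U$. The function $\psi$ is concave and piecewise linear, and its slopes have the form $(p_k-A^\top\lambda)\cdot u$. Therefore
$$\psi(y_k)\le\psi(y^\infty)-Z^{-1/2}|y_k-y^\infty|.$$
Ignoring the time used by arm $k$ shows that $f(\vartheta)\le\psi(y_k)$. Conversely, the solution attaining $\psi(y^\infty)$ becomes feasible after division by $1+y^\infty/z_k$. Hence $f(\vartheta)\ge\psi(y^\infty)-C/Z$. The three inequalities give (a).

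(b) We first show that, with probability $1-o(1)$, every vertex satisfies
$$\|p_k-A^\top\lambda\|_\infty\ge Z^{-1/4}.\tag{6}$$
Suppose a vertex violates (6). For large $n$ it has $\lambda\ne0$, so at most $M-1$ of the constraints $\lambda\ge0$ are tight. A vertex has at least $M+1$ tight constraints. So the constraints of two different arms $l,l'$ are tight, and
$$|(p_l-p_k)\cdot\vartheta_l-(p_{l'}-p_k)\cdot\vartheta_{l'}|\le Z^{-1/4}(z_l+z_{l'}).$$
Label the two arms so that $l$ is real, and either $l'=0$ or $\tau_l\le\tau_{l'}$. By Markov's inequality, $\sum_r|G_r|\le n^2$ except with probability $C/n$. On this event, multiplying by $\tau_l$ gives
$$|(p_l-p_k)\cdot G_l-\tau_l(p_{l'}-p_k)\cdot\vartheta_{l'}|\le n^2Z^{-1/4}.$$
Since $p_l\ne p_k$, this confines one coordinate of $G_l$ to an interval of length $Cn^2Z^{-1/4}$ determined by the other samples. By Fact B.2, that has probability $o(1)$. A union bound over pairs $(l,l')$ proves the claim.

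Finally, $\nu(b\cdot u=0)=0$ for every $b\ne0$. By compactness, $\sup_{\|b\|_\infty=1}\nu(|b\cdot u|\le Z^{-1/4})\to0$. So (6) implies $\nu(U^c)=o(1)$. □

**Lemma 3.** *If $\ell/n\to0$, then $y_k1\{k\text{ closed}\}$ is negligible.*

*Proof.* We may restrict attention to periods in which arm $k$ has had no sales. If $m_k=1$, then $y_k\le Nx_k/h$. By (4), these periods contribute at most $N/n$ to the average.

Suppose $m_k\ge2$, and put $J=E_t\int_Uy^\infty d\nu$. Lemma 2, (5) and Fact B.1(b) give $E_t[y_k]\le CJ+o(1)$.

Next, $x_k=\tau_ky_k/|G_k|$. Restrict to the event that $u_k\in U$ and $Z\tau_k\le|G_k|\le1/2$. Lemma 2(a) and Fact B.1(a) give
$$E_t[x_k]\ge c\,(J-o(1))\,g(\tau_k),\qquad g(\tau)=\tau\int_{Z\tau}^{1/2}\rho^{\kappa-2}d\rho.$$
Thus $E_t[y_k]\le CE_t[x_k]/g(\tau_k)+o(1)$. By (4), the average is at most
$$\frac Cn\sum_{m\le\underline\tau/h}\frac h{g(hm)}+o(1).$$
For $\tau\le\underline\tau$, the three cases are as follows.

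- If $\kappa<1$, then $g(\tau)\ge cZ^{\kappa-1}\tau^\kappa$, and the sum is at most $C(Z\underline\tau)^{1-\kappa}$.
- If $\kappa=1$, then $g(\tau)\ge c\tau\log(1/\tau)$, and the sum is at most $C\log\log(1/h)$.
- If $\kappa>1$, then $g(\tau)\ge c\tau$, and the sum is at most $C\log(1/h)$.

In each case the sum is $o(n)$. □

**Lemma 4.** *Let $\tau_*$ be either $0$ or $\underline\tau$. Put $\tilde\vartheta_k=\vartheta_k$ if $\tau_k\le\tau_*$, and $\tilde\vartheta_k=\mu_k$ otherwise. Suppose that*
$$B_t=\sum_k(x_k+y_k)1\{\tau_*<\tau_k<L\}$$
*is negligible for every fixed $L$. Then so is*
$$D_t=\sum_kx_k|\vartheta_k-\tilde\vartheta_k|+\big(f(\tilde\vartheta)-f(\vartheta)\big)^+.$$

*Proof.* We use two properties of $f$. First, multiplying a column $\vartheta_k$ by a factor of at least one cannot decrease $f$, since $x_k$ can be divided by that factor. Second, changing each column by at most $\eta$ changes $f$ by at most $C\eta$, since $x/(1+C\eta)$ remains feasible.

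Fix a large $L$ and put $\eta=L^{-1/4}$. The constants $C$ below do not depend on $L$. Call arm $k$ *young* if $\tau_*<\tau_k<L$. Let $\mathcal A_t$ be the event that, for all $i$ and $k$:

- $W_{ik}=0$ if $\tau_k\le1/L$;
- $W_{ik}\le L^2$ if $\tau_k<L$;
- $|W_{ik}/\tau_k-\mu_{ik}|\le\eta$ if $\tau_k\ge L$.

The probability that some $\mathcal A_t$ fails is at most $CL^{-1/2}$. For the first two conditions, apply Markov's inequality to the demand lists. For the third, apply Kolmogorov's maximal inequality on the blocks $2^rL\le\tau_k<2^{r+1}L$.

Put $\xi_t=\sum_{k:\tau_k\ge L}|\vartheta_k-\mu_k|$. On $\mathcal A_t$, each $\vartheta_{ik}$ in this sum has posterior mean $\mu_{ik}+O(\eta)$ and variance $O(1/L)$. Hence $E_t[\xi_t]\le C_1\eta$.

Let the superscript $-$ indicate that the young columns are set to zero. Then
$$f(\vartheta^-)\le f(\vartheta)\le f(\vartheta^-)+CB_t.\tag{7}$$
With $\Delta_t=f(\tilde\vartheta)-f(\tilde\vartheta^-)\ge0$, it follows that
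$$D_t\le CB_t+C\xi_t+\Delta_t.\tag{8}$$

It remains to bound $\Delta_t$. Let $\mathcal H_t$ be the event that $\xi_t\le2C_1\eta$ and that each young arm satisfies $|\vartheta_k/r_k-\mu_k|\le\eta$ for some $r_k\ge1$. We claim that $P_t(\mathcal H_t)\ge c_L>0$ on $\mathcal A_t$ for large $n$. The requirements are conditionally independent, and the one on $\xi_t$ has probability at least $1/2$. For a young arm there are two cases.

- If $\tau_k\le1/L$, take $r_k=1/(L\tau_k)$. The requirement becomes $|LG_k-\mu_k|\le\eta$, and Fact B.1(a) bounds its probability below.
- If $\tau_k>1/L$, take $r_k=1$. It suffices that each $G_{ik}$ lie in a specified interval of length $\eta/(NL)$ inside $[0,CL]$. Since $m_k\ge1/(Lh)\to\infty$ and $W_{ik}\le L^2$, Fact B.1(d) gives a positive lower bound.

On $\mathcal H_t$, the two properties of $f$ give $f(\vartheta)\ge f(\tilde\vartheta)-C\eta$ and $f(\vartheta^-)\le f(\tilde\vartheta^-)+C\eta$. By (7), $\Delta_t-C\eta\le CB_t$ on this event.

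Given the history, $\Delta_t$ depends only on the samples of arms with $\tau_k\le\tau_*$. It is therefore conditionally independent of $\mathcal H_t$. So, on $\mathcal A_t$,
$$E_t[(\Delta_t-C\eta)^+]\le CE_t[B_t]/c_L.$$
Combine this with (8) and the bound $D_t\le C$. The upper limit of the average of $D_t$ is at most $CL^{-1/4}$. Now let $L\to\infty$. □

### A.2 Proof of Theorem 1

Parts I and II prove sufficiency and assume $\ell/n\to0$. Part III proves necessity.

**Part I: Revenue and consumption in one period.** By Lemmas 1 and 3, Lemma 4 applies with $\tau_*=0$, for which $\tilde\vartheta=\mu$. Thus, with $D_t$ negligible,
$$\sum_kx_k\,p_k\cdot\mu_k\ge F(\gamma(t))-CD_t,\qquad \sum_kx_k(A\mu_k)_j\le\gamma_j(t)+CD_t.$$

Write $\pi=x/\sigma_t$, where $\sigma_t$ is $\sum_kx_k$ or $1$ according to the offer rule. The first sum above is at most $C\sigma_t$, and $F(\gamma(t))\ge\epsilon F(\gamma)>0$. So $\max(\sigma_t,D_t)\ge c_0$ for some constant $c_0\in(0,1)$. Put $\chi_t=1/\max(\sigma_t,c_0)$.

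Given the history and the sample, the period's expected revenue is at least $h(\chi_tF(\gamma(t))-CD_t)$. Its expected use of resource $j$ is at most $h(\chi_t\gamma_j(t)+CD_t)$. When $\sigma_t<c_0$, both statements hold because $D_t\ge c_0$. The second also holds for $j=0$, because $\chi_t\ge1$.

Consumption in a period has conditional variance at most $Ch$. By Doob's inequality, we obtain
$$E[R]\ge E\sum_{t\le S}h\chi_tF(\gamma(t))-o(n),\qquad v_j(t)\ge v_j(t-1)-h\chi_t\gamma_j(t)-e_j(t),\tag{9}$$
where $\mathcal E=\max_j\max_{t\le S}|\sum_{r\le t}e_j(r)|$ satisfies $E[\mathcal E]=o(n)$.

**Part II: Summing over the season.** For TS-fixed, apply (9) to the resource that triggers $S$. This gives $\sum_{t\le S}h\chi_t\ge(1-\epsilon)n-C\mathcal E$. Hence $E[R]\ge(1-\epsilon)nF(\gamma)-o(n)$.

For TS-update, $\gamma_j(t)=v_j(t-1)/v_0(t-1)$. Put
$$\delta_t=\frac{h\chi_t}{v_0(t-1)},\qquad \zeta_t=\prod_{r\le t}(1-\delta_r),\qquad V_t=\min_{0\le j\le M}\frac{v_j(t)}{\gamma_jn}.$$
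For large $n$ we have $\delta_t<1$. Iterating (9) gives
$$v_j(t)\ge\zeta_t\gamma_jn-\sum_{r\le t}\frac{\zeta_t}{\zeta_r}e_j(r)\ge\zeta_t\gamma_jn-2\mathcal E.$$
The last step is summation by parts, since the weights are monotone and lie in $[0,1]$. It follows that $\zeta_S\le\epsilon+C\mathcal E/n$. For $t<S$ we have $V_t>\epsilon$, so also $\zeta_t\le V_t(1+C\mathcal E/n)$.

The value of the LP is monotone and homogeneous in its right-hand side, with time included. Hence $v_0(t-1)F(\gamma(t))\ge V_{t-1}nF(\gamma)$. Since $\sum_{t\le S}\delta_t\zeta_{t-1}=1-\zeta_S$,
$$\sum_{t\le S}h\chi_tF(\gamma(t))\ge nF(\gamma)\sum_{t\le S}\delta_tV_{t-1}\ge nF(\gamma)\,\frac{1-\epsilon-C\mathcal E/n}{1+C\mathcal E/n}.$$
Again $E[R]\ge(1-\epsilon)nF(\gamma)-o(n)$. Letting $\epsilon\to0$ proves sufficiency.

**Part III: Necessity.** If $\ell/n\not\to0$, then $\kappa\ge1$, and $\ell/n\to\omega\in(0,\infty]$ along a subsequence. Take the single-stock market with $K=2$ and $q=(0,1)$. If $\omega=\infty$, Theorem 2 shows that the revenue ratio tends to zero. Otherwise Theorem 3 and (3) show that its limit is at most $e^{-\omega}<1$. The proofs of these two theorems follow, and they do not use Theorem 1. □

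### A.3 Proof of Theorem 2

Let $k$ be any arm in case (a), or any arm $k\ge2$ in case (b). For $t\le(1-\epsilon)T$ we have $\gamma(t)\le\gamma/\epsilon$. So $\pi_k=x_k\le\min(1,C\tau_k/|G_k|)$.

Put $g_0(\tau)=\tau\log(1/\tau)$ if $\kappa=1$, and $g_0(\tau)=\tau$ if $\kappa>1$. When $\tau_k\le1/\ell$, Fact B.1(c) gives
$$E_t[\pi_k]\le\int_0^1\min\{1,C(\tau_k/r)^\kappa\}\,dr\le Cg_0(\tau_k).$$

Charge $h/g_0(\tau_k)$ for each offer of arm $k$ made with $\tau_k\le1/\ell$ and $t\le(1-\epsilon)T$. The expected total charge is at most $ChT=Cn$. If the arm is offered at least $\lfloor1/(h\ell)\rfloor$ times in these periods, the charge is
$$\sum_{m\le1/(h\ell)}\frac h{g_0(hm)}\ge c\ell.$$
This event therefore has probability at most $Cn/\ell$. The first $1/(h\ell)$ entries of the demand list contain a sale with probability at most $C/\ell$. So, with probability tending to one, arm $k$ sells nothing in the first $(1-\epsilon)T$ periods.

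Total revenue is always at most $Cn$. The remaining periods earn at most $(\epsilon n+h)\max_lp_l\cdot\mu_l$ in expectation. Letting $\epsilon\to0$ completes the proof. □

### A.4 Proof of Theorem 3

We also stop $S$ as soon as $\gamma(t+1)\le(1+q_1)/2$. Shortening $S$ preserves negligibility. We say that a period is in *stage $k$* if $k$ is the smallest closed index, with $k=K+1$ when all arms are open.

**Part I: An arm opens after $\ell$ phantom sales.** Let $k\ge k_0$, so that $\pi_k=x_k$. Suppose arm $k$ is closed and has had no sales. Let $\bar g$ be the function in Fact B.3, and put $J=E_t[y^\infty]$.

Given the history, $z_k$ is independent of $U$ and $y^\infty$. Also $x_k=y_k/z_k\le C\min(1,1/z_k)$. Lemma 2, (5) and Fact B.3 therefore give
$$E_t[y_k]=J+o(1),\qquad E_t[\pi_k]=\bar g(m_k)\,(J+o(1)).$$

Define
$$Y_k(t)=\frac1n\sum_{m\le\min\{N_k(t),\ \underline\tau/h\}}\frac h{\bar g(m)}.$$
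By Fact B.3, $Y_k\le\omega+o(1)$, and $Y_k=\omega+o(1)$ once the arm is open. The jumps of $Y_k$ are at most $C/n$, so its martingale part has variance $O(1/n)$. In the periods considered, its conditional mean increment is $T^{-1}(E_t[y_k]+o(1))$. A closed arm sells with probability $o(1)$. By Doob's inequality, uniformly in $t\le S$,
$$Y_k(t)=\frac1T\sum_{r\le t}y_k(r)1\{k\text{ closed in period }r\}+o_P(1).\tag{10}$$

Under the normalized rule, $z_1\ge Z$ implies $\pi_1=1$. By (5) and Lemma 1, arm 1 is then closed for a negligible fraction of the season.

**Part II: The rates within a stage.** Let $O$ be the set of open arms, and suppose that the stage $k$ is regular. Consider the program
$$\max\Big\{\sum_{j\in O}p_jq_jx_j+\sum_{j\notin O}p_jy_j:\ \sum_{j\in O}q_jx_j+\sum_{j\notin O}y_j\le\gamma(t),\ \sum_{j\in O}x_j\le1,\ x,y\ge0\Big\}.\tag{11}$$
By Lemma 1, Lemma 4 applies with $\tau_*=\underline\tau$. Whenever all closed arms have $z_j\ge Z$, the algorithm's solution is feasible and optimal for (11) up to an error $C(D_t+1/Z)$. By (5), the other periods are negligible.

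We now solve (11). If $k\le K$, an optimal solution sells nothing at prices below $p_k$ and assigns all unused inventory to $y_k$. For every $k\le K+1$, the problem therefore reduces to
$$\max\Big\{\sum_{j<k}(p_j-p_k)q_jx_j:\ \sum_{j<k}q_jx_j\le\gamma(t),\ \sum_{j<k}x_j\le1,\ x\ge0\Big\}.$$
Without the inventory constraint, every maximizer sells at rate $\bar q_k$. With it, every maximizer $x$ thus sells at rate $w=\min\{\gamma(t),\bar q_k\}$.

The revenue of $x$ is $F(w)$. It is at most $F(w)$ by feasibility. Conversely, any $x'$ feasible for $F(w)$ earns at most $p_kw+\sum_{j<k}(p_j-p_k)q_jx'_j$, and this is at most the revenue of $x$.

These values are continuous in $\gamma(t)\in[\epsilon,1/\epsilon]$. By compactness, nearly feasible and nearly optimal points have nearly the same values, uniformly in $\gamma(t)$.

It remains to pass from $x$ to $\pi$. Offers of closed arms are negligible by Lemma 1. By (1), $\pi\ne x$ only if $x_1z_1=\gamma(t)$ under the normalized rule. If arm 1 is open, this forces $D_t\ge\gamma(t)-q_1\ge(1-q_1)/2$, so such periods are negligible. Consequently, in regular stages, the following differences are negligible:
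$$\sum_jq_j\pi_j-w,\qquad \sum_jp_jq_j\pi_j-F(w),\qquad y_j1\{j\notin O\}-1\{j=k\}(\gamma(t)-\bar q_k)^+.\tag{12}$$

**Part III: Passing to the limit.** Consider inventory divided by $n$, revenue divided by $n$, and the $Y_j$, all at time $\min(\lfloor sT\rfloor,S)$. By Doob's inequality and (10), each is uniformly within $o_P(1)$ of a $C$-Lipschitz function of $s$. These processes are therefore tight, jointly with $S/T$ and the rescaled opening times capped at $S/T$.

Take any subsequential limit in distribution, with terminal time $\bar s$ and opening times $s_j$. By (10) and (12), during a regular stage $k$,
$$\dot v=-w,\qquad \dot Y_j=1\{j=k\}(\gamma(s)-\bar q_k)^+,$$
and revenue accrues at rate $F(w)$. By Part I, each $j\ge k_0$ has $Y_j\le\omega$, with $Y_j(s_j)=\omega$ if $s_j<\bar s$. Also $s_1=0$ when $k_0=2$.

Since $\omega>0$, no arm $j\ge k_0$ can open before its own stage. Within stage $k$, we have $\dot\gamma=0$ for TS-fixed and $\dot\gamma=(\gamma-\bar q_k)^+/(1-s)$ for TS-update. So either $Y_k$ stays at zero and the stage never ends, or $Y_k$ increases strictly and the stage ends exactly when it reaches $\omega$. By induction over the stages, the limit agrees with the solution of (2) on $[0,\bar s]$.

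That solution has $\gamma(s)\ge1$ and $v(s)\ge1-s$, so $\bar s=1-\epsilon$. Revenue divided by $n$ is bounded. Its expectation up to time $S$ therefore converges to $\int_0^{1-\epsilon}F(w(s))\,ds$. The periods after $S$ add at most $(\epsilon+o(1))\max_jp_jq_j$. Letting $\epsilon\to0$ completes the proof. □

## B Useful Facts

In this section, $G=m\theta$, where the $\theta_i\sim Beta(W_i+\alpha,\ m-1-W_i+\beta)$ are independent. We put $\rho=|G|$ and $u=G/\rho$.

**Fact B.1**

(a) If $W=0$, the law of $(\rho,u)$ on $\{\rho\le1/2\}$ is $b_me^{O(\rho)}\rho^{\kappa-1}\,d\rho\,\nu(du)/\Gamma(\kappa)$, uniformly in $m\ge1$. Here $b_m>0$ and $b_m\to1$.

(b) If $W=0$ and $m\ge2$, the law of $u$ is at most $C\nu$.

(c) For all $W$, $m$ and $x\ge0$, we have $P(\rho\le x)\le Cx^\kappa$.

(d) For fixed $W_i$, $G_i$ converges in law to $Gamma(W_i+\alpha)$ as $m\to\infty$.

*Proof.* If $W_i=0$, the density of $G_i$ on $(0,m)$ is
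$$\frac{\Gamma(m-1+\alpha+\beta)}{m^\alpha\,\Gamma(m-1+\beta)}\cdot\frac{g^{\alpha-1}}{\Gamma(\alpha)}\cdot(1-g/m)^{m-2+\beta}.$$
The first factor tends to one. The last factor is $e^{O(g)}$ for $g\le1/2$, and is at most $e^{-cg}$ when $m\ge2$. In the coordinates $(\rho,u)$, the product of the middle factors becomes $\rho^{\kappa-1}d\rho\,\nu(du)/\Gamma(\kappa)$. This proves (a) and (b).

Part (c) follows from (a), because $G_i$ is stochastically increasing in $W_i$. Part (d) follows by writing $\theta_i=X/(X+X')$ with independent Gamma variables $X,X'$. □

**Fact B.2** Any interval of length $\delta\le1$ contains $G_i$ with probability at most
$$C\Big(\delta^{\alpha/2}+\delta^{\beta/2}+\sqrt{(W_i+\alpha)\delta}\Big).$$

*Proof.* Fact B.1(c) with $N=1$ gives $P(G_i\le\sqrt\delta)\le C\delta^{\alpha/2}$. By symmetry, $P(m-G_i\le\sqrt\delta)\le C\delta^{\beta/2}$.

Outside these two ranges, the map $g\mapsto\log(g/(m-g))$ sends our interval into one of length $2\sqrt\delta$. The image of $G_i$ is $\log X-\log X'$, where $X\sim Gamma(a)$ with $a=W_i+\alpha$, and $X'$ is independent of $X$. Its density is at most the maximum density of $\log X$, which is $a^ae^{-a}/\Gamma(a)\le\sqrt a$. □

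**Fact B.3** Suppose that $n\to\infty$ and $\ell/n\to\omega\in(0,\infty)$. For $W=0$ and $\tau=hm\le\underline\tau$, put $z=\rho/\tau$ and $\bar g(m)=E[z^{-1};\ z\ge Z]$. Then, uniformly in $m$,
$$\bar g(m)\ge c\tau,\qquad E[\min(1,z^{-1});\ z<Z]=o(\bar g(m)).$$
Moreover, $\sum_{m\le\underline\tau/h}h/\bar g(m)=(1+o(1))\ell$.

*Proof.* Suppose first that $\kappa>1$. Fact B.1(a) gives $E[\rho^{-1};\ \rho<x]\le Cx^{\kappa-1}$ for $x\le1/2$. Hence the expectation over $\{z<Z\}$ is $o(\tau)$, and $\bar g(m)=\tau(E[\rho^{-1}]-o(1))$. The same bound gives uniform integrability, so $E[\rho^{-1}]\to1/(\kappa-1)$ as $m\to\infty$, by Fact B.1(d). The sum is therefore $(1+o(1))(\kappa-1)\log(\underline\tau/h)$. This equals $(1+o(1))\ell$, because $\log(1/\underline\tau)=\sqrt n=o(\ell)$.

Now suppose that $\kappa=1$. Since $\log Z=o(\log(1/\tau))$, Fact B.1(a) gives
$$\bar g(m)=\tau\Big(b_m\log\frac1{Z\tau}+O(1)\Big)=(b_m+o(1))\,\tau\log\frac1\tau.$$
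It also bounds the expectation over $\{z<Z\}$ by $C\tau\log Z=o(\bar g(m))$. Comparison with an integral shows that the sum is
$$(1+o(1))\big(\log\log(1/h)-\log\sqrt n\big)+O(1)=(1+o(1))\ell.\qquad\square$$
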